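# A Short Proof That the PASS Spectrum Auction Selects Its Winners Privately

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhu and Shin's spectrum auction PASS selects winners by repeated use of the exponential mechanism. Their privacy theorem states that the selection is $(\varepsilon'(e-1)\Delta\ln(e/\delta),\delta)$-differentially private, where $\varepsilon'$ is the sampling parameter and $\Delta$ bounds the range of a virtual bid. We give a short proof of a stronger statement: for every $\varepsilon'>0$ and every public conflict graph, the unordered winner set is $(\varepsilon'\Delta,0)$-differentially private. The proof gives each bidder an exponential clock and speeds up at most two clocks. It uses no composition theorem, martingale, or tail bound. The same clocks yield strategy-proofness in expectation and a factor-12 bound on virtual surplus, with an additive loss that necessarily grows with the size of the market region. The privacy guarantees concern the allocation, not the payments.**

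## I. Introduction

A radio channel can be leased to many bidders at once, provided that they do not interfere. The list of winners then carries information about the bids, which the bidders may wish to hide. Zhu and Shin [1] designed PASS to limit this leakage. PASS draws a winner with probability proportional to an exponential weight, discards the winner's rivals, and repeats. The guarantee that we take as their main theorem is the following.

> **Privacy theorem** ([1, Theorem 8]). If $0<\delta\le 1/2$, the winner set of PASS is $(\varepsilon'(e-1)\Delta\ln(e/\delta),\delta)$-differentially private with respect to the virtual bids.

The difficulty is that a bid affects every round that its bidder survives. The established method for such algorithms, due to Gupta *et al.* [2], fixes the order of the winners and adds up the privacy losses of the rounds. It then proves that the sum is rarely large. That last step produces both $\delta$ and the logarithm.

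In this paper, we avoid the sum. We draw all the randomness in advance, as one exponential clock per bidder, so that raising a bid speeds up one clock. This multiplies the probability of any outcome by at most $e^{\varepsilon'\Delta}$. For the reverse inequality, we also speed up the winner who eliminated that bidder. The winner set is then unchanged, and the extra clock costs one factor $e^{\varepsilon'\Delta}$. Our contributions are as follows.

- We prove the privacy theorem for its whole parameter range. In fact, the winner set of the unmodified mechanism is $(\varepsilon'\Delta,0)$-differentially private, and this constant is optimal (Theorem 3).
- We show that the original bound also holds when the order of the winners is published, provided $\varepsilon'\Delta\le1$ (Theorem 4).
- We derive the other two properties claimed for PASS from the same clocks. Strategy-proofness holds in expectation (Theorem 2). The revenue bound holds with an explicit additive loss in virtual surplus (Theorem 1). That loss is $O(\ln n)$ for a fixed region and fixed parameters, and we show that the restriction on the region cannot be dropped.

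Section II discusses earlier proofs, and Section III defines the mechanism. Section IV introduces the clocks, Section V contains the analysis, and Section VI concludes. The proof of the privacy theorem consists only of Lemmas 1 and 2 and the proof of Theorem 3.

## II. Related Work

McSherry and Talwar [3] introduced the exponential mechanism. Gupta *et al.* [2] showed that its repeated use in greedy set cover has a privacy cost independent of the number of rounds. They expand the likelihood ratio of an output sequence and bound its normalizing factors through a sum of conditional probabilities. They control this sum with a tail lemma for adaptively chosen coins. Zhu and Shin [1] defer their proofs to a technical report, which we have not seen, but their privacy bound has the form that this method produces.

The method remains in use. Kaplan *et al.* [4] and Bun and Fang [5] applied it to learning, and Zadicario and Milo [6] to diversification. Chaturvedi *et al.* [7] repaired the version of the tail lemma needed for submodular maximization.

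Closest to our result, Ghazi *et al.* [8] isolated the direction of the privacy inequality that has a short proof with $\delta=0$. Our inequality (5) is the clock version of that direction. They obtain the other direction by subsampling the input, which changes the mechanism. They also show that the general repeated exponential mechanism has no pure privacy bound independent of the number of rounds. We obtain both directions without subsampling by using two features of PASS: a bid affects only one weight, and the output is unordered.

Our tools are classical. The representation of successive weighted sampling by exponential or Gumbel noise appears in [9], [10]. Durfee and Rogers [11] used it for private top-$k$ selection, and Pagh *et al.* [12] for private spanning trees. Moving two noise variables together to preserve an output is familiar from the sparse vector technique [13, Section 3.6]. The step that we believe to be new is to pair a bidder with the winner who eliminates it. Our revenue proof adapts the charging argument of Lehmann *et al.* [14], and the payment calculation is that of Myerson [15] and Archer and Tardos [16].

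## III. Problem Formulation

This section recalls the mechanism of [1] and the properties to be proved.

### A. Model

The bidders $\mathcal N=\{1,\dots,n\}$ have public locations in the plane. Two distinct bidders *conflict* if their distance is at most $d$. Bidder $i$ has a valuation $v_i$ and a bid $b_i$, both in $[v_{\min},v_{\max}]\subset[0,\infty)$. Its *virtual bid* is
$$\phi_i(b_i)=b_i-\frac{1-F_i(b_i)}{f_i(b_i)},$$
where $F_i$ and $f_i$ are the distribution function and density of $v_i$. As in [1], each $\phi_i$ is nondecreasing and $\phi_i(v_{\max})-\phi_i(v_{\min})\le\Delta$. The *virtual surplus* of a set of bidders is the sum of their virtual bids.

PASS tiles the plane by regular hexagons of side $d/2$. We place the tiling so that no bidder lies on a boundary, and write $a(i)$ for the hexagon containing $i$. Bidder $i$ receives the bundle of *virtual channels*
$$r_i=\big\{\{a(i),a(j)\}: j\text{ conflicts with }i\big\}.$$
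We call distinct bidders *rivals* if their bundles intersect. Bidders in one hexagon conflict, and conflicting bidders are rivals.

Put $\rho_i=\max(1,|r_i|)$. The maximum only covers isolated bidders, for whom the formula in [1] would divide by zero. Given $\varepsilon'>0$, the weight of bidder $i$ is
$$w_i=\exp\big(\varepsilon'\phi_i(b_i)/\sqrt{\rho_i}\big).\tag{1}$$

PASS starts with $\mathcal R=\mathcal N$ and $\mathcal W=\emptyset$. In each round it draws $k\in\mathcal R$ with probability $w_k/\sum_{j\in\mathcal R}w_j$, adds $k$ to $\mathcal W$, and deletes $k$ and its rivals from $\mathcal R$. When $\mathcal R$ is empty, it outputs the set $\mathcal W$.

With the other bids fixed, let $y_i(z)$ be the probability that $i$ wins with bid $z$, and set $y_i(z)=0$ for $z<v_{\min}$. The payment of bidder $i$ is
$$p_i=b_i\,y_i(b_i)-\int_0^{b_i}y_i(z)\,dz.\tag{2}$$

### B. Solution Concepts

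**Definition 1** (Strategy-proofness). *A mechanism is strategy-proof in expectation if, whatever the others bid, bidding $v_i$ maximizes bidder $i$'s expected utility $v_iy_i(b_i)-p_i$ and makes it nonnegative.*

**Definition 2** (Differential Privacy [13]). *A randomized map $M$ is $(\varepsilon,\delta)$-differentially private if*
$$\Pr[M(\vec b)\in A]\le e^{\varepsilon}\Pr[M(\vec b')\in A]+\delta$$
*for all output events $A$ and all profiles $\vec b,\vec b'$ that differ in one entry.*

We apply Definition 2 to the output $\mathcal W$ of the selection algorithm [1, Algorithm 2]. The payments (2) are deterministic functions of the bids and are not part of that output.

## IV. PASS as a Race of Clocks

### A. Design Rationale

We want to sample the output of PASS in such a way that each bid affects a single independent random variable. We also want to recognize the output from these variables without tracing the rounds. The next two lemmas do this.

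### B. Design Details

Give the bidders independent exponential times $T_j$ with rates $w_j$. Ties have probability zero and are ignored. The *race* runs like PASS, except that each round selects the member of $\mathcal R$ with the smallest time.

**Lemma 1.** *The race and PASS produce the same distribution on sequences of winners.*

*Proof.* For independent clocks indexed by $\mathcal R$, any $k\in\mathcal R$, and any $t_j\ge0$,
$$\Pr[T_j-T_k>t_j\ \ \forall j\ne k]=\int_0^\infty w_ke^{-w_ks}\prod_{j\ne k}e^{-w_j(s+t_j)}\,ds=\frac{w_k}{\sum_{j\in\mathcal R}w_j}\prod_{j\ne k}e^{-w_jt_j}.$$
So $k$ comes first with the probability prescribed by PASS. Given this event, the differences $T_j-T_k$ are independent exponentials with the original rates. They have the same order as the $T_j$, so induction applies to the surviving bidders. □

**Lemma 2.** *Let $S\subseteq\mathcal N$ contain no two rivals. The race outputs $S$ if and only if*
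$$\text{every }j\notin S\text{ has a rival }l\in S\text{ with }T_l<T_j.\tag{3}$$

*Proof.* The race scans the bidders by increasing time and accepts exactly those with no previously accepted rival. Hence its output satisfies (3). Conversely, assume (3), and suppose that the scan agrees with $S$ before reaching $j$. If $j\in S$, no accepted bidder is its rival, so $j$ is accepted. If $j\notin S$, it is rejected by (3). □

## V. Analysis of PASS

We treat revenue, strategy-proofness, and privacy in turn. The three subsections are independent of one another.

### A. Revenue

We first need a geometric bound. Its first assertion is [1, Lemma 4], which we reprove using the twelve-cell reuse pattern of cellular networks [17].

**Lemma 3.** *Every bidder $k$ has $\rho_k\le12$. A conflict-free set $O$ has at most $\rho_k$ members among $k$ and its rivals.*

*Proof.* The hexagon centers form a triangular lattice $L\subset\mathbb C$ with minimum distance $\sqrt3d/2$. For a primitive sixth root of unity $\omega$, the sublattice $2(1+\omega)L$ has index 12 and minimum distance $3d$. If a hexagon contains a bidder conflicting with $k$, its center is at distance less than $3d/2$ from $k$. Each coset has at most one such center, so $\rho_k\le12$.

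The set $O$ has at most one member in each hexagon. Every rival of $k$ lies in $a(k)$ or in one of the $|r_k|$ hexagons $a'$ with $\{a(k),a'\}\in r_k$. If $k$ is not alone in $a(k)$, then $a(k)$ is itself one of these $|r_k|$ hexagons, and the claim follows. If $k$ is alone, each of its rivals conflicts with a bidder in $a(k)$, hence with $k$. Then $O$ either contains $k$ and none of its rivals, or omits $k$ and contains at most $|r_k|$ of them. □

Fix the bids and write $\phi_j=\phi_j(b_j)$. Let $\mathrm{OPT}$ be the largest virtual surplus of a conflict-free set, let $m$ be the number of occupied hexagons, and put $\nu=\max(0,-\min_j\phi_j)$.

**Theorem 1.** *For $0<\beta<1$, with probability at least $1-\beta$,*
$$\sum_{k\in\mathcal W}\phi_k\ \ge\ \frac{\mathrm{OPT}}{12}-m\left(\nu+\frac{\sqrt{12}}{\varepsilon'}\ln\frac{n^2}{\beta}\right).\tag{4}$$

*Proof.* The variables $X_j=w_jT_j$ are independent exponentials of rate 1, so $\Pr[X_j>xX_k]=1/(1+x)$ for $j\ne k$. Thus, with probability at least $1-\beta$, all ratios $X_j/X_k$ are at most $n^2/\beta$. Assume this, and put $\gamma=\ln(n^2/\beta)/\varepsilon'$.

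If $j$ is deleted in the round won by $k$, then $T_k\le T_j$, so $w_j/w_k\le n^2/\beta$. By (1),
$$\frac{\phi_j}{\sqrt{\rho_j}}\le\frac{\phi_k+\nu}{\sqrt{\rho_k}}+\gamma,$$
and both terms on the right are nonnegative. By Lemma 3, the members of an optimal set that are deleted in this round have total virtual bid at most
$$\rho_k\sqrt{12}\left(\frac{\phi_k+\nu}{\sqrt{\rho_k}}+\gamma\right)\le12\big(\phi_k+\nu+\sqrt{12}\,\gamma\big).$$
Every bidder is deleted exactly once, and there are at most $m$ rounds. Summing over the rounds gives (4). □

Take $\beta=n^{-c}$, with $c$ and $\varepsilon'$ fixed and with $m$ and $\nu$ bounded. Then (4) is the bound "optimum$/12-O(\ln n)$" of [1, Theorem 6], with revenue measured by virtual surplus. If revenue is measured by payments, that asymptotic bound is immediate for bounded $m$: the payments are nonnegative (Section V-B), and the optimal expected revenue is at most $mv_{\max}$.

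Without a restriction on $m$, the bound is false under either measure. Place $n/2$ pairs of bidders in widely separated hexagons, with independent valuations uniform on $[0,1]$, and fix $\varepsilon'<1/24$. Here $\rho_i=1$ and $\phi_i(z)=2z-1$.

- *Payments.* We have $y_i'=2\varepsilon'y_i(1-y_i)\le\varepsilon'/2$, so $p_i=\int_0^{b_i}zy_i'(z)\,dz\le\varepsilon'/4$. Offering the price $1/2$ to one member of each pair earns $n/8$ in expectation. PASS falls short of one twelfth of this by $\Omega(n)$.
- *Virtual surplus.* If each pair bids $0$ and $1$, then $\mathrm{OPT}=n/2$. Under PASS the pairs contribute independent values $\pm1$ with mean $\tanh\varepsilon'<1/24$. By the law of large numbers, the shortfall from $\mathrm{OPT}/12$ is $\Omega(n)$ with probability tending to 1.

### B. Strategy-proofness

**Theorem 2** ([1, Theorem 7]). *PASS is strategy-proof in expectation.*

*Proof.* Raising $b_i$ multiplies $w_i$ by some $\lambda\ge1$, which we can realize by dividing $T_i$ by $\lambda$. If $i$ belongs to the output $S$, this preserves (3). Hence $y_i$ is nondecreasing, and in particular $p_i\ge0$. By (2), truthful bidding has expected utility $\int_0^{v_i}y_i(z)\,dz\ge0$. This exceeds the expected utility of bidding $b$ by $\int_b^{v_i}(y_i(z)-y_i(b))\,dz\ge0$. □

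### C. Differential Privacy

We now prove the main theorem. No geometry is needed: rivalry may be any symmetric relation that does not depend on the bids.

**Theorem 3.** *For every $\varepsilon'>0$, the winner set of PASS is $(\varepsilon'\Delta,0)$-differentially private. In particular, it is $(\varepsilon'(e-1)\Delta\ln(e/\delta),\delta)$-differentially private for every $0<\delta\le1/2$.*

*Proof.* Take two profiles that differ only at bidder $i$. By (1), we may label them so that $i$ has weight $w_i$ in the first and $\lambda w_i$ in the second, where $1\le\lambda\le e^{\varepsilon'\Delta}$. All other weights agree.

Let $P$ be the law of the times under the first profile. For $J\subseteq\mathcal N$, let $P_J$ be their law after the times of the bidders in $J$ are divided by $\lambda$, which multiplies their rates by $\lambda$. The second profile gives the law $P_{\{i\}}$. The exponential densities satisfy $\lambda we^{-\lambda wt}\le\lambda\cdot we^{-wt}$, so
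$$P_{J\cup\{k\}}(A)\le\lambda\,P_J(A)\tag{5}$$
for every event $A$, set $J$, and bidder $k$.

Fix a possible output $S$. By (5), $P_{\{i\}}(\mathcal W=S)\le\lambda P(\mathcal W=S)$.

For the reverse inequality, partition the event $\mathcal W=S$ into the events
$$E_k=\{\mathcal W=S,\text{ and }k\text{ is the earliest member of }S\text{ among }i\text{ and its rivals}\},\qquad k\in S.$$
On $E_k$ we have $k=i$ if $i\in S$, and $T_k<T_i$ otherwise.

Dividing the times of the bidders in $\{i,k\}$ by $\lambda$ preserves $E_k$. To see this, check (3). A loser other than $i$ keeps its time, and no member of $S$ becomes later. If $i$ is a loser, its rival $k$ still precedes it. So the output is still $S$. Moreover, $k$ is the only member of $S$ that moved, and it did not become later. Therefore, using (5) once more,
$$P(E_k)\ \le\ P_{\{i,k\}}(E_k)\ \le\ \lambda\,P_{\{i\}}(E_k).$$
Summing over $k$ gives $P(\mathcal W=S)\le\lambda P_{\{i\}}(\mathcal W=S)$.

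Summing each of the two inequalities over the sets $S$ in an output event proves the first assertion. The second follows because $(e-1)\ln(e/\delta)\ge1$. □

The constant $\varepsilon'\Delta$ is optimal. Put $n\ge2$ identically distributed bidders in one hexagon, so that there is one round and every $\rho_j=1$. Let $Z$ be the total weight of the bidders other than $i$. Raising $i$'s virtual bid by $\Delta$ multiplies its winning probability by $\lambda(w_i+Z)/(\lambda w_i+Z)$, where $\lambda=e^{\varepsilon'\Delta}$. This factor tends to $\lambda$ as $n\to\infty$.

PASS does not output the order of its winners. The method of [2] protects that order too when $\varepsilon'\Delta\le1$, and the clocks recover this guarantee directly.

**Theorem 4.** *If $\varepsilon'\Delta\le1$ and $0<\delta<1$, the ordered sequence of winners is $(\varepsilon'(e-1)\Delta\ln(e/\delta),\delta)$-differentially private.*

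*Proof.* Keep the notation above, and let $A$ be any event of the times. Inequality (5) gives one direction. For the other, the density of $P$ with respect to $P_{\{i\}}$ is $\lambda^{-1}e^{(\lambda-1)w_iT_i}$, and $P(w_iT_i>\ln(1/\delta))=\delta$. Hence
$$P(A)\le e^{(\lambda-1)\ln(1/\delta)}P_{\{i\}}(A)+\delta.$$
Finally, $\lambda-1\le e^{\varepsilon'\Delta}-1\le(e-1)\varepsilon'\Delta$ by convexity. □

## VI. Conclusion

We have proved the privacy theorem for PASS from one inequality between exponential densities, applied once to a bidder and once to the winner who eliminates it. The proof removes both $\delta$ and the factor $(e-1)\ln(e/\delta)$. A seller who publishes only the winner set can therefore take $\varepsilon'=\varepsilon/\Delta$, in place of the value $\varepsilon/(e\Delta\ln(e/\delta))$ used in [1], and that set will be $(\varepsilon,0)$-differentially private.
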